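\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem[style=definition]{definition}
\declaretheorem[style=definition]{example}

\newcommand{\ask}[2]{{#1}\!:\!{#2}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\Sig}[1]{\Sigma^{\mathsf P}_{#1}}
\newcommand{\Pii}[1]{\Pi^{\mathsf P}_{#1}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\mn}[1]{\mathrm{min}_{#1}\,}
\newcommand{\bef}{\mathrm{bef}}
\newcommand{\rf}{\mathit{ref}}

\title{Complexity of Multi-Focused Answer Sets\\ on Arbitrary Communication Networks}
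\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In communicating answer set programming, propositional logic programs query one another, and a sequence of focused components minimise their conclusions in turn. Bauters et al.\ showed that brave reasoning with $n$ foci and normal components is $\Sig{n+1}$-complete when communication is unrestricted. We determine the complexity for every fixed \emph{architecture}, that is, for every choice of who may query whom, of which components may use negation-as-failure or disjunction, and of the order of the foci. Classical negation is available throughout, and the queried literal may belong to any component. We define the height $h$ of an architecture, a graph parameter computable in polynomial time, and prove that brave reasoning is $\Sig{h+1}$-complete as soon as one component may use negation-as-failure or disjunction. If none may, brave reasoning is $\cP$-complete or $\NP$-complete, however many foci there are. Contrary to an earlier claim, such programs therefore do not climb the polynomial hierarchy unless it collapses. Cautious reasoning and answer set checking are classified as well. It follows that brave reasoning with $n$ foci and unrestricted disjunctive components is $\Sig{n+2}$-complete, and that on one network with $2m$ foci a change of their order alone produces every level from $\Sig{3}$ to $\Sig{2m+1}$.
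\end{abstract}

\section{Introduction}

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program \citep{GL91}. When knowledge is spread over several agents, each agent can be given a program of its own, with rules that refer to the conclusions of the others. Multi-context systems \citep{BE07} and the communicating programs of \citet{B13} are formalisms of this kind. In the latter, agents also act as leaders: a \emph{focus} on an agent keeps only those answer sets in which that agent concludes as little as possible. Several foci, applied one after another, give the \emph{multi-focused} answer sets.

The main theorem of \citet{B13} says that, with $n$ foci and normal component programs, it is $\Sig{n+1}$-complete to decide whether a literal holds in some multi-focused answer set. For disjunctive components they prove membership in $\Sig{n+2}$. They also state that the complexity for normal components is retained by \emph{simple} components, which use neither negation-as-failure nor disjunction. These are worst-case statements over all networks. In an application, however, the lines of communication and the abilities of the agents are usually given.

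As an illustration, suppose that a planner $r$, who runs a normal program, reports to two lines of officers who run simple programs:
\begin{equation}\label{eq:lines}
r\to a_1\to a_2\to\dots\to a_m,\qquad r\to b_1\to b_2\to\dots\to b_m .
\end{equation}
Each officer hears only the previous agent in the line, and each is focused once. The known upper bound is $\Sig{2m+1}$. We shall see that it is attained when the two lines take turns. When one line finishes before the other starts, the problem is only $\Sig{3}$-complete, and every level in between occurs for some order. The number of foci alone thus does not determine the complexity.

Our main result identifies what does. An \emph{architecture} consists of a directed graph of permitted queries, a type of program for each vertex, and a sequence of foci. We attach to it a number $h$, its \emph{height}, which can be computed in polynomial time. For propositional programs with classical negation, and queries about any component, we prove the following.
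\begin{itemize}
\item For every fixed architecture with a non-simple component, brave reasoning is $\Sig{h+1}$-complete and checking a multi-focused answer set is $\Pii{h}$-complete. Cautious reasoning is $\Pii{h^\circ+1}$-complete, where $h^\circ$ is a variant of $h$ that equals $h$ whenever $h\ge3$ (Theorem~\ref{thm:main}).
\item For every fixed architecture with only simple components, brave reasoning is $\NP$-complete if some directed cycle avoids all foci, and $\cP$-complete otherwise. The other two tasks are $\cP$-complete (Theorem~\ref{thm:simple}).
\end{itemize}
The theorem of Bauters et al.\ is a consequence of the first statement. So is a lower bound that matches their upper bound for disjunctive components. The second statement corrects their claim about simple components, unless the polynomial hierarchy collapses.

For hardness we show how to route a quantified Boolean formula through a prescribed network, even where the only route passes through components that are themselves being minimised. For membership we show that the foci can be rearranged into at most $h$ rounds (one if $h=0$), within each of which they act independently. All proofs are in the appendix.

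\section{Background on Answer Set Programming}

A \emph{literal} is an atom $a$ or its classical negation $\neg a$. For a set $A$ of atoms we write $\neg A=\{\neg a\mid a\in A\}$. A set of literals is \emph{consistent} if it contains no pair $a,\neg a$. A \emph{rule} has the form $l_1;\dots;l_m\leftarrow\alpha,\naf\beta$, where $m\ge1$, the $l_i$ are literals, and $\alpha,\beta$ are sets of literals. A \emph{program} is a finite set of rules. We distinguish four \emph{types} of program by what they permit.
\begin{center}
\begin{tabular}{rcc}
\hline
 & without disjunction & with disjunction\\
\hline
without negation-as-failure & simple & positive\\
with negation-as-failure & normal & disjunctive\\
\hline
\end{tabular}
\end{center}
A consistent set $J$ is a \emph{model} of a program without negation-as-failure if it contains a head literal of every rule whose body it contains. Answer sets are always consistent, so even a simple program may have none.

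We use the usual classes $\Sig{i}$ and $\Pii{i}$, with $\Sig0=\Pii0=\cP$. Completeness for $\cP$ refers to logarithmic-space reductions. For fixed $w\ge0$, deciding the truth of
\begin{equation}\label{eq:qbf}
\Phi=\exists X_0\,\neg\exists X_1\,\neg\exists X_2\cdots\neg\exists X_w\ \varphi,
\end{equation}
where $\varphi$ is in conjunctive normal form, is $\Sig{w+1}$-complete. For $w\ge1$ it is $\Pii{w}$-complete to decide whether a given assignment to $X_0$ satisfies the part after $\exists X_0$ \citep{St76,Wr76}. We assume that all blocks $X_i$ and all clauses are nonempty.

\section{Communicating Programs and Their Architectures}

The semantics below is that of \citet{B13}. We add only a record of the shape of the network. Paths and cycles are directed, and paths may have length zero.

\begin{definition}
An \emph{architecture} $\arch$ consists of a finite directed graph $G=(V,E)$ without loops, with $V\ne\emptyset$, a type for every vertex, and a sequence $\sigma=(Q_1,\dots,Q_n)$ of distinct vertices, the \emph{foci}. A \emph{communicating program on $\arch$} is a family $\prog=(P_v)_{v\in V}$ of programs over \emph{situated literals} $\ask{u}{l}$, with $u\in V$ and $l$ a literal. The program $P_v$ obeys the type of $v$. Its head literals are situated at $v$, and its body literals are situated at $v$ or at a predecessor of $v$.
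\end{definition}

An edge $u\to v$ thus lets information flow from $u$ to $v$. Literals situated at $v$ are \emph{local} to $P_v$, and we often omit their prefix.

An \emph{interpretation} $M$ assigns to every vertex $v$ a consistent set $M_v$ of literals over the atoms of $\prog$. The situated literal $\ask{u}{l}$ is true in $M$ if $l\in M_u$. Interpretations are compared componentwise. To form the \emph{reduct} $P_v^M$, first delete the rules of $P_v$ that contain $\naf\ask{u}{l}$ with $\ask{u}{l}$ true, or an unnegated non-local body literal that is false. Then delete all $\mathit{not}$-literals and all non-local literals from the remaining rules.

We call $M$ \emph{closed at $v$} if $M_v$ is a model of $P_v^M$, and \emph{stable at $v$} if it is a minimal model. Both properties depend only on the values of $M$ at $v$ and its predecessors. An \emph{answer set} is an interpretation that is stable everywhere, and $\AS$ denotes the set of answer sets. By minimality, answer sets are \emph{supported}: each true literal occurs in the head of a rule with a true body.

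\begin{definition}\label{def:focus}
For $\X\subseteq\AS$ and $T\in V$, let
\[
\mn{T}\X=\{M\in\X\mid\text{there is no }M'\in\X\text{ with }M'_T\subsetneq M_T\}.
\]
The \emph{focused answer sets} of $\prog$ are the members of $\mn{Q_n}\cdots\mn{Q_1}\AS$.
\end{definition}

We call $\X$ \emph{flat at $T$} if $\mn{T}\X=\X$. The set $\mn{T}\X$ and all its subsets are flat at $T$. Repeating a focus would therefore have no effect, which is why we take the foci to be distinct. We write $\bef(T)$ for the set of foci that come before the focus $T$ in $\sigma$.

We study three tasks for a fixed architecture. \emph{Brave} and \emph{cautious reasoning} ask whether a given situated literal is true in some, respectively every, focused answer set of a given program. \emph{Checking} asks whether a given interpretation is a focused answer set of a given program.

\section{The Height of an Architecture}

A non-simple component can make choices on its own. Simple components can choose by supporting one another around a cycle, but they can also refrain from choosing, unless a component further downstream objects by means of negation-as-failure. This motivates the next definition.

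\begin{definition}
A vertex is \emph{supervised} if it has a path to a normal or disjunctive vertex. We write $U$ for the set of supervised vertices. A \emph{generator} is a non-simple vertex or a cycle of supervised vertices.

For $T\in V$, let $L(T)$ be the set of vertices that can be reached by a path from a generator, where neither the path nor the generator contains $T$. Let $D(T)=V\setminus L(T)$. The \emph{pieces} of $T$ are the weakly connected components of the subgraph induced by $L(T)$.
\end{definition}

Note that $T\in D(T)$, that predecessors of supervised vertices are supervised, and that unsupervised vertices do not use negation-as-failure.

Intuitively, the vertices of $D(T)$ shrink along with $T$. A vertex that has already been focused cannot shrink any further, and so it stops the change from spreading. We now describe how far a decrease at $T$ spreads when the vertices of a set $Z$ cannot shrink, and which other parts of the network may have to change with it.

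\begin{definition}
Let $T\in V$ and $Z\subseteq V$. The \emph{shadow} $S_Z(T)$ is the set of vertices reachable from $T$ by a path whose vertices after $T$ all lie in $D(T)\setminus Z$. The \emph{zone} $I_Z(T)$ is the union of those pieces of $T$ that contain a predecessor of $T$ or a supervised successor of a vertex of $S_Z(T)$.
\end{definition}

We have $T\in S_Z(T)\subseteq D(T)$ and $I_Z(T)\subseteq L(T)$. Shadows and zones can only decrease when $Z$ grows. The following facts will be used throughout.
\begin{enumerate}
\item[(F1)] Every successor of a vertex of $L(T)$, other than $T$, lies in $L(T)$. Every vertex of a piece is reachable, inside that piece, from a generator contained in the piece.
\item[(F2)] The vertices of $D(T)\setminus\{T\}$ are simple, their predecessors lie in $D(T)$, and the supervised ones among them induce an acyclic graph.
\item[(F3)] If $T'\in D(T)$, then $L(T)\subseteq L(T')$.
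\item[(F4)] If $R\in L(T)$ and $T\in I_Y(R)$, then $S_Z(T)\subseteq I_Y(R)$ for every $Z$.
\end{enumerate}
The first two are immediate. For (F3), a generator and a path that witness $v\in L(T)$ lie entirely in $L(T)$ and hence avoid $T'$. For (F4), the paths that define $S_Z(T)$ avoid $R$, so they stay in the piece of $R$ that contains $T$.

\begin{definition}\label{def:height}
A focus $T$ is \emph{active} if it has a predecessor in $L(T)$, or lies on a cycle of supervised vertices that avoids $\bef(T)$. Two active foci $T$ and $R$, with $T$ before $R$, are \emph{linked} if
\[
R\in I_{\bef(T)}(T)\quad\text{and}\quad T\in I_{\bef(T)}(R).
\]
A \emph{chain} is a nonempty subsequence of $\sigma$ that consists of active foci and in which consecutive members are linked. Let $T$ be its first member. The \emph{weight} of the chain is its length, increased by one if $I_\emptyset(T)\cup\{T\}$ contains a supervised vertex that permits disjunction.

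Let $\delta=1$ if some vertex permits disjunction, and $\delta=0$ otherwise. The \emph{height} $h$ of $\arch$ is the maximum of $\delta$ and the weights of all chains.

Let $\delta^\circ=1$ if some supervised vertex permits disjunction, and $\delta^\circ=0$ otherwise. The \emph{cautious height} $h^\circ$ is the maximum of $\delta^\circ$ and the weights of the chains whose last member $R$ has $I_\emptyset(R)\neq\emptyset$.
\end{definition}

Both heights can be computed in polynomial time, by reachability tests followed by a longest-path computation in the acyclic graph of links. In a chain of length at least two, the last member has a nonempty zone. Hence $h^\circ=h$ whenever $h\ge3$.

\begin{example}\label{ex:run}
Let the edges be $r\to p$ and $r\to u_1\to u_2\to r'$, with $r,r'$ normal and $p,u_1,u_2$ simple. For $T\in\{p,u_2,r'\}$ we have $I_Z(T)=V\setminus\{T\}$ for every $Z$. The pieces of $u_1$ are $\{r,p\}$ and $\{r'\}$, and the second belongs to $I_Z(u_1)$ exactly when $u_2\notin Z$.

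If $\sigma=(p,u_1,r',u_2)$, the whole sequence is a chain and $h=4$. If $\sigma=(u_2,p,u_1,r')$, the early focus on $u_2$ destroys the link between $u_1$ and $r'$, and $h=3$. Making $r'$ disjunctive raises both values by one.
\end{example}

\section{Simulating Quantifiers Along a Chain}\label{sec:sim}

Fix a chain of length $k$ and weight $w\in\{k,k+1\}$, and a formula $\Phi$ as in \eqref{eq:qbf}. We number the chain backwards, as $T_k,\dots,T_1$, so that $T_k$ is focused first. Put $Z_j=\bef(T_{j+1})$ for $1\le j<k$ and $Z_k=\emptyset$, and let
\[
S_j=S_{Z_j}(T_j),\qquad I_j=I_{Z_j}(T_j)\qquad(1\le j\le k).
\]
Being active, $T_1$ is reachable from a generator. Let $I_0$ be its weakly connected component in the subgraph induced by all vertices reachable from generators, and let $S_0=\emptyset$.

\begin{restatable}{lemma}{LemChain}\label{lem:chain}
For $1\le j\le k$, let $t_j$ be the least index $t$ with $Q_t\in S_j$.
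\begin{enumerate}
\item[(a)] $S_j\subseteq I_{j-1}$, and $S_j\subseteq I_{j+1}$ if $j<k$.
\item[(b)] $t_k<t_{k-1}<\dots<t_1$.
\item[(c)] $T_j$ has a predecessor in $I_j\cup S_j$. If $I_j=\emptyset$, then $T_j$ is supervised.
\end{enumerate}
\end{restatable}

We view $\Phi$ as a game. Let $Y_j=X_0\cup\dots\cup X_j$. Let $\psi=\varphi$ if $w=k$, and $\psi=\neg\exists X_{k+1}\,\varphi$ if $w=k+1$. A \emph{position of depth $i$}, for $0\le i\le k$, is an assignment to $Y_i$, which for $i=k$ is required to satisfy $\psi$. Its \emph{children} are the positions of depth $i+1$ that extend it. A position is \emph{winning} if none of its children is. Thus a position of depth $0$ is winning exactly when it satisfies $\neg\exists X_1\cdots\neg\exists X_w\,\varphi$.

A position is stored in $k+1$ \emph{registers}. Register $j$ has its own atoms $A_j=\{x_j^0,x_j^1\mid x\in Y_j\}$. For a position $s$ it has the content
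\[
C_j(s)=\begin{cases}\{x_j^{s(x)}\mid x\in Y_j\}&\text{if $s$ has depth at least $j$,}\\ A_j&\text{otherwise.}\end{cases}
\]
Moving to a child of depth $j$ shrinks register $j$ and changes no other register. The vertices of $S_j$ will store $C_j(s)$ as it is, so they prefer the child. The vertices of $I_j$ will also store the negations of the missing atoms, which makes different contents incomparable for them.

We need two kinds of constraint whose auxiliary atoms do not disturb these comparisons. In both, $\alpha$ is a set of literals situated at $v$ or its predecessors, and $f,g$ are fresh for each use.
\begin{itemize}
\item Any vertex $v$ can \emph{forbid} $\alpha$, by the rules $\ask{v}{f}\leftarrow\alpha$ and $\ask{v}{\neg f}\leftarrow\alpha$.
\item A supervised vertex $v$ can \emph{demand} $\alpha$. Take a shortest path $v=v_0\to\dots\to v_m$ to a normal or disjunctive vertex. Use the rules $\ask{v}{g}\leftarrow\ell$ for $\ell\in\alpha$, the rules $\ask{v_i}{g}\leftarrow\ask{v_{i-1}}{g}$ for $1\le i\le m$, and the rules $\ask{v_m}{f}\leftarrow\naf g$ and $\ask{v_m}{\neg f}\leftarrow\naf g$.
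\end{itemize}
By consistency and supportedness, an answer set makes some member of each forbidden set false and some member of each demanded set true. It contains no $f$ or $\neg f$, and it contains each $g$ at every vertex of its path.

For a clause $c$ of $\varphi$, let $\mathrm{tr}(c)$ be the set of atoms $x_k^b$ such that $x=b$ makes a literal of $c$ true. Let $\mathrm{fa}(c)$ be the set of atoms $x_k^b$ such that $x=b$ makes a literal of $c$ false. For variables $z\in X_{k+1}$, when $w=k+1$, we use fresh atoms $z^b$ in these sets instead.

\begin{definition}\label{def:sim}
The program $\prog_\Phi$ has the following rules. In (R1)--(R5), $a$ ranges over $A_j$. We have $0\le j\le k$ in (R1), (R2) and (R6), and $1\le j\le k$ elsewhere.
\begin{enumerate}
\item[(R1)] For every edge $u\to v$ inside $I_j$: $\ask{v}{a}\leftarrow\ask{u}{a}$ and $\ask{v}{\neg a}\leftarrow\ask{u}{\neg a}$.
\item[(R2)] Every normal $v\in I_j$ has $a\leftarrow\naf\neg a$ and $\neg a\leftarrow\naf a$. Every $v\in I_j$ that permits disjunction has $a;\neg a\leftarrow$. Every supervised $v\in I_j$ demands $\{\ask{v}{a},\ask{v}{\neg a}\}$.
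\item[(R3)] Fix a spanning tree of $S_j$ directed away from $T_j$. For each of its edges $u\to v$: $\ask{v}{a}\leftarrow\ask{u}{a}$. For each predecessor $u\in I_j\cup S_j$ of $T_j$: $\ask{T_j}{a}\leftarrow\ask{u}{a}$.
\item[(R4)] For each predecessor $u\in I_j$ of $T_j$, the vertex $T_j$ forbids $\{\ask{T_j}{a},\ask{u}{\neg a}\}$.
\item[(R5)] For each edge $u\to v$ with $u\in S_j$ and $v\in I_j\cap U$, the vertex $v$ both forbids and demands $\{\ask{u}{a},\ask{v}{\neg a}\}$.
\item[(R6)] Let $H$ be a set $\{x_j^0,x_j^1\}$ with $x\in Y_j$ or, if $j=k=w$, a set $\mathrm{tr}(c)$. If $I_j\neq\emptyset$, a fixed $u\in I_j$ forbids $\{\ask{u}{\neg a}\mid a\in H\}$. Otherwise $T_j$ demands $\{\ask{T_j}{a}\mid a\in H\}$.
\item[(R7)] $T_1$ forbids $\{x_0^0,x_0^1\}$ for $x\in Y_0$. The vertex $T_j$ has the local rules $a\leftarrow x_j^0,x_j^1$ for $a\in A_j$ and $x\in Y_j$, and $x_j^b\leftarrow x_{j-1}^b$ for $x\in Y_{j-1}$ and $b\in\{0,1\}$.
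\item[(R8)] If $w=k+1$, fix a supervised $d\in I_k\cup\{T_k\}$ that permits disjunction. It demands $\{\ask{d}{\rf}\}$, for a fresh atom $\rf$, and has the local rules
\[
z^0;z^1\leftarrow,\qquad z^0\leftarrow\rf,\qquad z^1\leftarrow\rf,\qquad \rf\leftarrow\mathrm{fa}(c),\qquad \rf\leftarrow x_k^0,x_k^1
\]
for all $z\in X_{k+1}$, all clauses $c$ and all $x\in Y_k$.
\end{enumerate}
\end{definition}

This is a program on $\arch$, and it is computable in polynomial time from $\arch$, the chain and $\Phi$. Rules (R1)--(R5) make all holders of a register agree on its content. Rules (R6)--(R8) make the contents describe a position. Rule (R8) is the saturation technique of \citet{EG95}.

\begin{example}
Take the chain $(p,u_1,r',u_2)$ of Example~\ref{ex:run}. Here $T_3=u_1$, $S_3=\{u_1,u_2\}$ and $I_3=\{r,p,r'\}$. The vertices $r$ and $r'$ guess register $3$ separately. Its negative literals must not be sent through $u_1$, since the focus on $u_1$ would then have nothing to compare. Only the positive atoms are sent, and (R5) makes $r'$ reject any guess that differs from them. The price is that $u_2$ also prefers smaller contents of register $3$. By Lemma~\ref{lem:chain}(b), such additional preferences never take effect too early.
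\end{example}

For a position $s$, let $M(s)$ be the interpretation in which $M(s)_v$ consists of
\begin{itemize}
\item $C_j(s)\cup\neg(A_j\setminus C_j(s))$ for every $j$ with $v\in I_j$;
\item $C_j(s)$ for every $j$ with $v\in S_j$;
\item the atoms $g$ of the demands whose path contains $v$ and, if $w=k+1$ and $v=d$, the atom $\rf$ and all $z^0,z^1$.
\end{itemize}
The last part does not depend on $s$.

\begin{restatable}{lemma}{LemAS}\label{lem:as}
The answer sets of $\prog_\Phi$ are exactly the interpretations $M(s)$, where $s$ is a position. Moreover, $M(s')_v\subsetneq M(s)_v$ holds if and only if $s'$ is a child of $s$ and $v\in S_j$, where $j$ is the depth of $s'$.
\end{restatable}

\begin{restatable}{proposition}{PropSim}\label{prop:sim}
The focused answer sets of $\prog_\Phi$ are exactly the interpretations $M(s)$ with $s$ winning.
\end{restatable}

\begin{restatable}{corollary}{CorHard}\label{cor:hard}
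On every architecture with a non-simple vertex, brave reasoning is $\Sig{h+1}$-hard, cautious reasoning is $\Pii{h^\circ+1}$-hard, and checking is $\Pii{h}$-hard.
\end{restatable}

\section{Reordering the Foci}\label{sec:upper}

We now show that these lower bounds are tight. Throughout, $\prog$ is an arbitrary program on $\arch$. A \emph{candidate} is an interpretation that is stable at every supervised vertex and closed at every other vertex.

\begin{restatable}{lemma}{LemRepair}\label{lem:repair}
Every candidate contains an answer set that agrees with it on $U$.
\end{restatable}

The next lemma explains the role of the zone. An improvement for $T$ can always be carried out without harming any vertex outside the zone of $T$.

\begin{restatable}{lemma}{LemExchange}\label{lem:exchange}
Let $T\in V$ and $Z\subseteq V$. Let $M,M'$ be answer sets such that $M'_T\subseteq M_T$ and no $z\in Z$ has $M'_z\subsetneq M_z$.
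\begin{enumerate}
\item[(a)] For $v\in D(T)\cap U$ we have $M'_v\subseteq M_v$, with equality if $v\notin S_Z(T)$.
\item[(b)] There is an answer set $N$ with $N_v\subseteq M'_v$ for $v\in I_Z(T)\cup\{T\}$ and $N_v\subseteq M_v$ for $v\notin I_Z(T)$. It agrees with $M$ on every supervised vertex of $L(T)\setminus I_Z(T)$ and on the predecessors of these vertices.
\end{enumerate}
\end{restatable}

Call $\X\subseteq\AS$ a \emph{box} if it contains every answer set $N$ with the following property: for each $v\in V$ there is an $M\in\X$ with $N_v\subseteq M_v$. Trivially $\AS$ is a box.

\begin{restatable}{lemma}{LemCommute}\label{lem:commute}
If $\X$ is a box, then so is $\mn{T}\X$. If in addition $\X$ is flat at every vertex of $Z$ and $R\notin I_Z(T)$, then
\[
\mn{T}\mn{R}\X=\mn{R}\mn{T}\X=\mn{T}\X\cap\mn{R}\X .
\]
\end{restatable}

\begin{restatable}{lemma}{LemInactive}\label{lem:inactive}
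Let $T$ be a focus that is not active. If $T$ is supervised, then every set of answer sets that is flat at all vertices of $\bef(T)$ is flat at $T$. If $T$ is unsupervised, then $I_\emptyset(T)=\emptyset$.
\end{restatable}

Inactive supervised foci can therefore be skipped. We call the other foci \emph{effective}. Write $T\prec R$ if some chain of length at least two starts with $T$ and ends with $R$. This is a strict partial order. The notions $\bef$, active, linked and $\prec$ always refer to the original sequence $\sigma$.

We would like to swap unlinked foci freely. The difficulty is that two foci may be unlinked only because a third has been applied before them, as in Example~\ref{ex:run}, and a reordering might postpone the third. The next lemma shows that the foci below them in the order $\prec$ already suffice to separate them.

\begin{restatable}{lemma}{LemKey}\label{lem:key}
Let $T$ and $R$ be distinct effective foci that are incomparable under $\prec$, and let $Z=\{T'\mid T'\prec T\text{ or }T'\prec R\}$. Then $R\notin I_Z(T)$ or $T\notin I_Z(R)$.
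\end{restatable}

\begin{restatable}{proposition}{PropOrder}\label{prop:order}
\leavevmode
\begin{enumerate}
\item[(a)] Applying the effective foci to $\AS$ in any order that extends $\prec$ yields the focused answer sets.
\item[(b)] Let $F$ be a nonempty set of pairwise incomparable effective foci, and let $\X$ be a box that is flat at every focus below a member of $F$. Applying the members of $F$ to $\X$, in any order, yields $\bigcap_{T\in F}\mn{T}\X$.
\end{enumerate}
\end{restatable}

A whole set of incomparable foci thus costs only one quantifier. This gives the membership results.

\begin{restatable}{proposition}{PropMember}\label{prop:member}
On every architecture, checking is in $\Pii{h}$, brave reasoning is in $\Sig{h+1}$, and cautious reasoning is in $\Pii{h^\circ+1}$.
\end{restatable}

Corollary~\ref{cor:hard} and Proposition~\ref{prop:member} together prove our main result.

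\begin{theorem}\label{thm:main}
Let $\arch$ be a fixed architecture with at least one non-simple vertex, of height $h$ and cautious height $h^\circ$. For communicating programs on $\arch$, brave reasoning is $\Sig{h+1}$-complete, cautious reasoning is $\Pii{h^\circ+1}$-complete, and checking is $\Pii{h}$-complete.
\end{theorem}

The remaining architectures have no generators and hence height $0$.

\begin{restatable}{theorem}{ThmSimple}\label{thm:simple}
Let $\arch$ be a fixed architecture all of whose vertices are simple. Cautious reasoning and checking are $\cP$-complete. Brave reasoning is $\NP$-complete if $G$ has a cycle that contains no focus, and $\cP$-complete otherwise.
\end{restatable}

The membership of brave reasoning in $\Sig{n+1}$ for simple components \citep[Proposition~8]{B13} remains valid. The accompanying claim that simple and normal components have the same complexity, however, fails for $n\ge1$ unless the polynomial hierarchy collapses to $\NP$. The simulation of negation-as-failure in that paper is faithful for answer sets that satisfy a totality condition, whereas a focus compares these with the non-total ones as well. Likewise, the $\coNP$-completeness of cautious reasoning with simple components, listed in Table~1 of that paper, fails unless $\cP=\NP$. Our classification is summarised in Table~\ref{tbl:all}.

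\begin{table}[ht]
\centering
\caption{Completeness results for a fixed architecture}\label{tbl:all}
\begin{tabular}{lccc}
\hline\hline
architecture & checking & brave & cautious\\
\hline
all vertices simple, every cycle has a focus & $\cP$ & $\cP$ & $\cP$\\
all vertices simple, some cycle has no focus & $\cP$ & $\NP$ & $\cP$\\
some vertex not simple & $\Pii{h}$ & $\Sig{h+1}$ & $\Pii{h^\circ+1}$\\
\hline\hline
\end{tabular}
\end{table}

The proofs are uniform in the architecture, so it may also be part of the input.

\begin{restatable}{corollary}{CorClass}\label{cor:class}
Consider brave reasoning over a class of architectures that is recognisable in polynomial time. If the largest height in the class is $h\ge1$, the problem is $\Sig{h+1}$-complete. If a member of height at least $m$ can be constructed in time polynomial in $m$, it is $\PSPACE$-complete.
\end{restatable}

\section{Case Study: uniform networks and reporting lines}

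We first evaluate the height when the components have similar abilities.

\begin{restatable}{corollary}{CorUniform}\label{cor:uniform}
\leavevmode
\begin{enumerate}
\item[(a)] Let $G$ be weakly connected, with every vertex normal or disjunctive, and let $n'$ be the number of foci that have a predecessor. Then $h=h^\circ=n'$ if all vertices are normal, and $h=h^\circ=n'+1$ otherwise.
\item[(b)] Let $G$ be strongly connected with at least two vertices, all of them positive, and let $n\ge1$. Then $h=h^\circ=n$.
\end{enumerate}
\end{restatable}

By (a), the bound $\Sig{n+1}$ of Bauters et al.\ is attained on every weakly connected network of normal components in which each focus may query someone. One disjunctive component anywhere in such a network makes brave reasoning $\Sig{n+2}$-complete and cautious reasoning $\Pii{n+2}$-complete. No architecture with $n$ foci has height above $n+1$, so Corollary~\ref{cor:class} also gives $\Sig{n+2}$-completeness for unrestricted communicating disjunctive programs. By (b), disjunction need not add a level when negation-as-failure is absent.

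The picture changes when a single agent makes all choices. In a graph with root $r$, a vertex $u$ \emph{dominates} $v$ if every path from $r$ to $v$ contains $u$ \citep[see][]{LT79}.

\begin{restatable}{corollary}{CorDom}\label{cor:dom}
Let $r$ be a normal vertex that is not a focus and has no predecessor. Suppose that all other vertices are simple and reachable from $r$. Then $h=h^\circ$ is the greatest length of a subsequence of $\sigma$ in which, of any two consecutive members, neither dominates the other.
\end{restatable}

\begin{example}
In the network \eqref{eq:lines}, two officers are comparable under domination exactly when they belong to the same line. The height is therefore the number of maximal runs of $\sigma$ that stay within one line. When all $2m$ officers are focused, this can be any number from $2$ to $2m$. Accordingly, brave reasoning is complete for any prescribed one of $\Sig3,\dots,\Sig{2m+1}$ under a suitable order. With a single line it is $\Sig2$-complete for every nonempty sequence of officers. If instead the planner reports directly to all $2m$ officers, it is $\Sig{2m+1}$-complete for every order of them.
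\end{example}

\section{Related Work}

The closest work is that of \citet{B11,B13}, from which we take the semantics. Their hardness proof uses a star, in which one normal component guesses an assignment and each focus copies a prefix of it together with one flag. We reuse their idea of protecting information from minimisation by storing both polarities, as well as their observation that simple components can guess by mutual support. They also noted that the least fixpoint of a communicating simple program gives a focused answer set, which is the starting point of Theorem~\ref{thm:simple}. We are not aware of an earlier classification by network, component types and order of foci.

Several other formalisms gain one level of the polynomial hierarchy per layer. They include nested circumscription \citep{CEG05}, sequences of cooperating programs \citep{VHV06}, the stable-unstable semantics \citep{BJT16} and ASP with quantifiers \citep{ART19}. Nested circumscription is the nearest, since a focus minimises one group of literals while all others vary. \citet{CEG05} also show that nesting can be eliminated from Horn nested abnormality theories without fixed letters, a collapse akin to Theorem~\ref{thm:simple}. The bounds in these papers are expressed in terms of the number of layers, whereas the height can be arbitrarily smaller than the number of foci.

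Complete classifications by the shape of rules or clauses are known for disjunctive programs \citep{Tr11} and for minimal inference \citep{DHN12}. They range over the first two levels of the hierarchy. For multilevel linear programming, \citet{SC26} study how the complexity depends on the presence of constraints that couple the levels.

Two ingredients of Section~\ref{sec:upper} have precedents elsewhere. The operator $\mathrm{min}_T$ is an instance of the winnow operator of database theory. \citet[Theorem~4.2]{Ch02} proves that two winnows commute when one strict partial order contains the other. Lemma~\ref{lem:commute} is in the same spirit, but derives commutation from an exchange property of the set being filtered. Grouping commuting operators into rounds is the normal form of \citet{CF69}. In our setting commutation depends on the operators already applied, which is why Lemma~\ref{lem:key} is needed.

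\section{Conclusions}

We have determined the complexity of brave reasoning, cautious reasoning and checking for every fixed architecture of simple, normal, positive and disjunctive components. A focus adds a level of the polynomial hierarchy only by extending a chain of foci that can interfere with one another. Disjunction adds one more level to a chain when it is supervised and lies at the first focus or in its zone.

Our lower bounds use classical negation and are free to choose the component in which the query is posed. We have not classified programs without classical negation, or queries confined to a prescribed component. The upper bounds apply to both settings, but need not be tight there.

\appendix
\section{Result proofs}

\LemChain*
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a) All of $S_1$ is reachable from $T_1$, so $S_1\subseteq I_0$. For $j<k$, the link between $T_{j+1}$ and $T_j$ gives $T_{j+1}\in I_j$ and $T_j\in I_{Z_j}(T_{j+1})$. The latter set is contained in $I_{j+1}$ because $Z_{j+1}\subseteq Z_j$. Two applications of (F4) give $S_j\subseteq I_{j+1}$ and $S_{j+1}\subseteq I_j$.

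(b) Let $j<k$. The set $S_j$ avoids $Z_j=\bef(T_{j+1})$, and it avoids $T_{j+1}\in L(T_j)$. Hence $t_j$ exceeds the index of $T_{j+1}$ in $\sigma$, which is at least $t_{j+1}$.

(c) A predecessor of $T_j$ in $L(T_j)$ lies in $I_j$. If there is none, then $T_j$, being active, lies on a supervised cycle that avoids $\bef(T_j)\supseteq Z_j$. No vertex of this cycle is in $L(T_j)$, since otherwise by (F1) the predecessor of $T_j$ on the cycle would be. So the cycle lies in $S_j$.
\end{proof}

\LemAS*
\begin{proof}[Proof of Lemma~\ref{lem:as}]
Sets $C_j\subseteq A_j$, $0\le j\le k$, are the register contents of a position exactly when the following conditions hold.
\begin{enumerate}
\item[(i)] Each $C_j$ meets every pair $\{x_j^0,x_j^1\}$.
\item[(ii)] $C_0$ contains no such pair. If $C_j$ contains one, for $j\ge1$, then $C_j=A_j$.
\item[(iii)] If $x_{j-1}^b\in C_{j-1}$, then $x_j^b\in C_j$.
\item[(iv)] If $C_k\neq A_k$, then the assignment described by $C_k$ satisfies $\psi$.
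\end{enumerate}
Indeed, (i) and (ii) say that every register is full or describes an assignment, and that register $0$ is not full. Then (iii) says that a full register is followed by a full one, and that the assignments extend one another. The position is determined by these contents.

\emph{Every answer set has the stated form.} Let $M$ be an answer set and fix $j$. Literals over $A_j$ occur in heads only at vertices of $I_j\cup S_j$, and at vertices of $S_j$ only positively.

By (R2), the vertices of a generator inside $I_j$ contain $a$ or $\neg a$ for each $a\in A_j$. Every vertex of $I_j$ is reachable inside $I_j$ from such a generator, by (F1) or the definition of $I_0$. So by (R1) the same holds throughout $I_j$. By (R1) and consistency, adjacent vertices of $I_j$ then have the same literals over $A_j$. As $I_0$ is connected, its vertices share one set $C_0\cup\neg(A_0\setminus C_0)$.

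For $j\ge1$ put $C_j=M_{T_j}\cap A_j$. At a vertex of $S_j\setminus\{T_j\}$, the only rules with head in $A_j$ are the tree rules of (R3). So every vertex of $S_j$ holds exactly $C_j$. Now consider a piece of $T_j$ contained in $I_j$. If it contains a predecessor $u$ of $T_j$, then (R3) gives $M_u\cap A_j\subseteq C_j$, and (R4) gives the converse. Otherwise it contains a supervised successor $v$ of a vertex of $S_j$, and (R5) says that $a\in C_j$ if and only if $\neg a\notin M_v$. In both cases the whole piece holds $C_j\cup\neg(A_j\setminus C_j)$.

Since $T_j\in I_{j-1}$, rules (R6) and (R7) give (i)--(iii), and also (iv) when $w=k$. Let $w=k+1$. Then $M_d$ contains $\rf$ and hence all $z^0,z^1$. Suppose that (iv) fails, so that the assignment described by $C_k$ extends to a model $e$ of $\varphi$. Remove $\rf$ and all atoms $z^{1-e(z)}$ from $M_d$. The result satisfies the local rules of (R8). It also satisfies the other rules of $P_d^M$, whose heads contain no removed atom. This contradicts stability at $d$. So (iv) holds, and $M=M(s)$ for a position $s$.

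\emph{Every $M(s)$ is an answer set.} By (i)--(iv) and inspection of the rules, $M(s)$ is closed everywhere. Let $J\subseteq M(s)_v$ be a model of $P_v^{M(s)}$. We first show that $J$ contains all literals of $M(s)_v$ over each $A_j$.
\begin{itemize}
\item If $v\in I_j$ is not simple, they are forced by the guessing rules of (R2).
\item If $v\in I_j$ is simple, it lies on a generator cycle inside $I_j$ or at the end of a path of positive length inside $I_j$. So it has a predecessor in $I_j$, and (R1) makes these literals facts of the reduct.
\item If $v\in S_j$, they are facts of the reduct by (R3). For $v=T_j$ this uses Lemma~\ref{lem:chain}(c).
\end{itemize}
Next let $w=k+1$ and $v=d$. If $C_k(s)=A_k$, then $\rf\in J$ at once. Otherwise $J$ contains the atoms $z^{e(z)}$ of some extension $e$ of $s$. Since $s$ satisfies $\psi$, this extension falsifies a clause, and again $\rf\in J$. Hence $J$ contains all $z^0,z^1$. Finally, each atom $g\in M(s)_v$ is a fact of the reduct or follows from a literal already shown to be in $J$. So $J=M(s)_v$.

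\emph{The strict inclusions.} If $s'$ is a child of $s$ of depth $j$, then $C_j(s')\subsetneq C_j(s)$ and all other registers agree. So $M(s')_v\subsetneq M(s)_v$ for $v\in S_j$.

Conversely, let $M(s')_v\subsetneq M(s)_v$. Then $C_i(s')=C_i(s)$ whenever $v\in I_i$. Hence $C_j(s')\subsetneq C_j(s)$ for some $j$ with $v\in S_j$. This means that $s$ has depth less than $j$ and $s'$ has depth at least $j$. By Lemma~\ref{lem:chain}(a), $C_{j-1}(s)=C_{j-1}(s')$, so $s$ has depth $j-1$ and $s'$ extends it. If $j<k$, the same lemma gives $C_{j+1}(s')=C_{j+1}(s)=A_{j+1}$. So $s'$ has depth exactly $j$.
\end{proof}

\PropSim*
\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Identify $s$ with $M(s)$. By Lemma~\ref{lem:as}, positions of depth $k$ are never removed, and they are all winning. A remaining position of depth $i<k$ is removed at step $t$ exactly when $Q_t\in S_{i+1}$ and one of its children is still present.

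We show by downward induction on $i<k$ that winning positions of depth $i$ are never removed, and that the others are gone after step $t_{i+1}$. A position that is not winning has a winning child. This child is never removed, so the position is removed at step $t_{i+1}$.

A winning position of depth $k-1$ has no children. If $i<k-1$, no child of a winning position of depth $i$ is winning, so all its children are gone after step $t_{i+2}$. By Lemma~\ref{lem:chain}(b), this is before the first step at which the position itself could be removed.
\end{proof}

\CorHard*
\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Consider a chain of weight $w$. By Proposition~\ref{prop:sim}, an assignment $s$ to $X_0$ satisfies $\neg\exists X_1\cdots\neg\exists X_w\,\varphi$ if and only if $M(s)$ is focused. So checking is $\Pii{w}$-hard.

Adding to a component a fresh atom $q$, defined by simple local rules and used in no body, extends each answer set in a unique way. It preserves the inclusions between answer sets at that component, because $q$ depends monotonically on the other literals there.

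For brave reasoning add $q\leftarrow x_1^0,x_1^1$ to $T_1$, for some $x\in Y_1$. Then $q$ marks the positions of depth $0$. So it holds in some focused answer set if and only if $\Phi$ is true.

For cautious reasoning assume $I_\emptyset(T_1)\ne\emptyset$. Then $I_1\neq\emptyset$: for $k=1$ the two sets coincide, and for $k>1$ we have $T_2\in I_1$. Add the rules $q\leftarrow\neg a$, for $a\in A_1$, to a vertex of $I_1$. Now $q$ marks the positions of positive depth. So it holds in all focused answer sets if and only if $\Phi$ is false.

It remains to treat $h=\delta$ and $h^\circ=\delta^\circ$. Focused answer sets exist whenever answer sets do. Hence answer set existence reduces to brave reasoning, by querying a fresh fact. It also reduces to the complement of cautious reasoning, by querying an atom that cannot be derived.

A non-simple vertex can guess an assignment, with the guessing rules of (R2), and forbid the violation of each clause of a formula. This gives $\NP$-hardness and $\coNP$-hardness. Deciding whether an atom $q$ lies in the least model of a simple program without classical negation is $\cP$-complete \citep{DEGV01}. Place such a program in one component and add $a\leftarrow q$ for all its atoms $a$. Testing the set of all atoms shows that checking is $\cP$-hard.

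Finally, let $d$ permit disjunction and let $\Phi=\exists X_0\neg\exists X_1\,\varphi$. We use the construction of \citet{EG95}. Give $d$ the rules $x^0;x^1\leftarrow$ for all variables $x$, the rules $z^b\leftarrow\rf$ for $z\in X_1$, and the rules $\rf\leftarrow\mathrm{fa}(c)$, written over these atoms. Leave the other components empty. As for (R8), the minimal models that contain $\rf$ are the sets
\[
\{x^{s(x)}\mid x\in X_0\}\cup\{z^0,z^1\mid z\in X_1\}\cup\{\rf\}
\]
for which $s$ satisfies $\neg\exists X_1\,\varphi$. Minimal models are incomparable, so the foci remove nothing. Hence brave reasoning is $\Sig2$-hard and checking is $\coNP$-hard. If $d$ is supervised, let it demand $\{\ask{d}{\rf}\}$. Then an answer set exists if and only if $\Phi$ is true, so cautious reasoning is $\Pii2$-hard.
\end{proof}

\LemRepair*
\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Among the candidates that are contained in the given one and agree with it on $U$, take a minimal one, $N$. Suppose that for some $v\notin U$ the reduct $P_v^N$ has a model $J\subsetneq N_v$. Replace $N_v$ by $J$. The reduct at $v$ is unchanged, since $P_v$ has no negation-as-failure. The reducts at supervised vertices are unchanged, since $v$ is not a predecessor of any of them. The other reducts can only lose rules. We obtain a smaller candidate, a contradiction. So $N$ is stable everywhere.
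\end{proof}

\LemExchange*
\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Write $D=D(T)$, $S=S_Z(T)$, $I=I_Z(T)$ and $B=L(T)\setminus I$.

(a) For $v=T$ this is the hypothesis. For the other vertices we use induction along the acyclic graph of (F2). Such a vertex $v$ is simple and its predecessors lie in $D\cap U$. By induction $P_v^{M'}\subseteq P_v^M$, so the least models satisfy $M'_v\subseteq M_v$.

Let $v\notin S$. If $v\in Z$, equality follows from the hypothesis on $Z$. Otherwise no predecessor of $v$ lies in $S$, so by induction the two reducts are equal.

(b) Define an interpretation $K$ by
\[
K_v=M'_v\ \ (v\in I),\qquad K_v=M_v\cap M'_v\ \ (v\in D),\qquad K_v=M_v\ \ (v\in B).
\]
We have $K_T=M'_T$. By (a), $K$ agrees with $M'$ on $D\cap U$, and with $M$ on $(D\cap U)\setminus S$. No edge joins $I$ and $B$, since both are unions of pieces. We check that $K$ is a candidate.

Let $v\in I\cup\{T\}$. Its predecessors lie in $I\cup D$; for $T$ this holds by the definition of the zone. If $v$ is supervised, $K$ agrees with $M'$ on $v$ and its predecessors, so $K$ is stable at $v$. Otherwise $P_v^K\subseteq P_v^{M'}$ and $K_v=M'_v$, so $K$ is closed at $v$.

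Let $v\in B$. Its predecessors lie in $B\cup D$. If $v$ is supervised, none of them lies in $S$, since $v\notin I$. Then $K$ agrees with $M$ on $v$ and its predecessors, so $K$ is stable at $v$. Otherwise $P_v^K\subseteq P_v^M$ and $K_v=M_v$, so $K$ is closed at $v$.

Let $v\in D\setminus\{T\}$. It is simple and its predecessors lie in $D$. If it is supervised, $K$ agrees with $M'$ on $v$ and its predecessors. Otherwise $P_v^K\subseteq P_v^M\cap P_v^{M'}$. Then $M_v$ and $M'_v$ are models of the simple program $P_v^K$, and so is their intersection.

Lemma~\ref{lem:repair} gives an answer set $N\subseteq K$ that agrees with $K$ on $U$. It has all the stated properties.
\end{proof}

\LemCommute*
\begin{proof}[Proof of Lemma~\ref{lem:commute}]
Let $N$ be an answer set that lies, at each vertex, below some member of $\mn{T}\X$. Then $N\in\X$, and $N_T\subseteq M_T$ for some $M\in\mn{T}\X$. Hence $N\in\mn{T}\X$, so this set is a box.

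The set $\mn{T}\X\cap\mn{R}\X$ is clearly contained in both composites. For the converse, note that Lemma~\ref{lem:exchange} applies to all $M,M'\in\X$ with $M'_T\subseteq M_T$, by flatness. The resulting $N$ lies in $\X$, because $\X$ is a box. It satisfies $N_T\subseteq M'_T$ and $N_R\subseteq M_R$.

Let $M\in\mn{T}\mn{R}\X$, and suppose that $M'_T\subsetneq M_T$ for some $M'\in\X$. The answer set $N$ obtained from $M$ and $M'$ lies in $\mn{R}\X$ and has $N_T\subsetneq M_T$, a contradiction. So $M\in\mn{T}\X$.

Let $M^*\in\mn{R}\mn{T}\X$, and suppose that $M_R\subsetneq M^*_R$ for some $M\in\X$. Choose $M'\in\mn{T}\X$ with $M'_T\subseteq M_T$. The answer set $N$ obtained from $M$ and $M'$ lies in $\mn{T}\X$ and has $N_R\subsetneq M^*_R$, a contradiction. So $M^*\in\mn{R}\X$.
\end{proof}

\LemInactive*
\begin{proof}[Proof of Lemma~\ref{lem:inactive}]
The vertex $T$ has no predecessor in $L(T)$. If it is unsupervised, so is every vertex reachable from it, and $I_\emptyset(T)=\emptyset$ follows.

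Let $T$ be supervised and $Z=\bef(T)$. The predecessors of $T$ lie in $D(T)\cap U$. None lies in $S_Z(T)$, since this would close a supervised cycle through $T$ that avoids $Z$. Take $M,M'$ in the given set with $M'_T\subseteq M_T$. By Lemma~\ref{lem:exchange}(a) they agree on all predecessors of $T$. The two reducts at $T$ can therefore differ only through local $\mathit{not}$-literals, and $P_T^M\subseteq P_T^{M'}$. So $M'_T$ is a model of $P_T^M$, and $M'_T=M_T$ by minimality.
\end{proof}

\LemKey*
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Suppose that $R\in I_Z(T)$ and $T\in I_Z(R)$. Both foci are effective and have nonempty zones, so both are active by Lemma~\ref{lem:inactive}.

Let $K$ be the piece of $T$ that contains $R$. If $K$ contains a predecessor of $T$, put $\Gamma_T=\emptyset$. Otherwise choose a path without repeated vertices
\[
T=p_0\to p_1\to\dots\to p_m\to p_{m+1},\qquad p_1,\dots,p_m\in D(T)\setminus Z,\quad p_{m+1}\in K\cap U,
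\]
and put $\Gamma_T=\{p_1,\dots,p_m\}$. Define $\Gamma_R$ symmetrically and let $\Gamma=\Gamma_T\cup\Gamma_R$. Then $\Gamma\cap Z=\emptyset$, and
\begin{equation}\label{eq:star}
R\in I_Y(T)\ \text{ and }\ T\in I_Y(R)\qquad\text{for every $Y$ disjoint from $\Gamma$.}
\end{equation}
The foci $T$ and $R$ are not linked, so by \eqref{eq:star} the set $\Gamma$ contains a focus that comes before both. Let $T'$ be the earliest focus in $\Gamma$ and put $Y=\bef(T')$. Then $Y\cap\Gamma=\emptyset$. By symmetry we may assume that $T'=p_i\in\Gamma_T$. By (F3), $L(T)\subseteq L(T')$. We show that $T'$ is linked to $R$.

\emph{$T'$ is active.} Since $T$ is active, it has a predecessor in $L(T)\subseteq L(T')$, or it lies on a supervised cycle that avoids $\bef(T)$ and hence $T'$. In both cases $T\in L(T')$. By (F1), the predecessor $p_{i-1}$ of $T'$ lies in $L(T')$.

\emph{$R\in I_Y(T')$.} We have $K\subseteq L(T')$. Let $j>i$ be least with $p_j\in L(T')$. The vertices strictly between $p_i$ and $p_j$ lie in $D(T')\setminus Y$, so $p_{j-1}\in S_Y(T')$. The vertex $p_j$ is supervised because it reaches $p_{m+1}$. So the piece of $T'$ that contains $p_j$ belongs to $I_Y(T')$. By (F1) this piece contains $p_j,\dots,p_{m+1}$. It therefore contains the connected set $K$, and with it $R$.

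\emph{$T'\in I_Y(R)$.} By \eqref{eq:star}, $T\in I_Y(R)$. Since $T'\in S_Z(T)$, the claim follows from (F4).

Thus $T'\prec R$ and so $T'\in Z$. This contradicts $\Gamma\cap Z=\emptyset$.
\end{proof}

\PropOrder*
\begin{proof}[Proof of Proposition~\ref{prop:order}]
By Lemmas~\ref{lem:commute} and~\ref{lem:key}, incomparable effective foci $T,R$ satisfy
\begin{equation}\label{eq:comm}
\mn{T}\mn{R}\X=\mn{R}\mn{T}\X=\mn{T}\X\cap\mn{R}\X
\end{equation}
for every box $\X$ that is flat at all foci below $T$ or below $R$.

(a) By Lemma~\ref{lem:inactive}, a focus that is not effective removes nothing when its turn in $\sigma$ comes. So the effective foci in their original order yield the focused answer sets, and this order extends $\prec$.

Any two linear extensions of a finite partial order are connected by swaps of adjacent incomparable elements. When $T$ and $R$ are swapped, every focus below either of them has already been applied. The current set is then a box that is flat at those foci, and \eqref{eq:comm} shows that the swap does not change the result.

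(b) We use induction on $|F|$, the case $|F|=1$ being trivial. Let $T$ be applied first. The set $\mn{T}\X$ is again a box with the required flatness. By induction the result is $\bigcap_{R\in F\setminus\{T\}}\mn{R}\mn{T}\X$. By \eqref{eq:comm} this equals $\bigcap_{R\in F}\mn{R}\X$.
\end{proof}

\PropMember*
\begin{proof}[Proof of Proposition~\ref{prop:member}]
Closedness at any vertex, and stability at a vertex without disjunction, can be tested in polynomial time. Membership in $\AS$ is in $\coNP$.

Define the \emph{rank} of an active focus as the largest weight of a chain that ends with it. Give the other effective foci rank $1$. Ranks increase strictly along $\prec$. Let $F$ be either the set of all effective foci, or the set $F^\circ$ of effective foci $T$ with $I_\emptyset(T)\neq\emptyset$. Both sets contain every focus that takes part in a link.

Put $\X_0=\AS$, and obtain $\X_i$ from $\X_{i-1}$ by applying the members of $F$ of rank $i$. By Proposition~\ref{prop:order}(b),
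\begin{equation}\label{eq:layers}
\X_i=\X_{i-1}\cap\bigcap\{\mn{T}\X_{i-1}\mid T\in F\text{ of rank }i\}.
\end{equation}

\emph{Membership in $\X_i$ is in $\Pii{i}$ for $i\ge1$.} Let $T$ have rank $1$. Then every supervised vertex that permits disjunction lies in $L(T)\setminus I_\emptyset(T)$. We claim that an answer set $M$ lies outside $\mn{T}\AS$ if and only if there is an interpretation $N$ such that
\begin{itemize}
\item $N_T\subsetneq M_T$;
\item $N$ is closed at unsupervised vertices and stable at supervised vertices without disjunction;
\item $N$ agrees with $M$ on the supervised vertices that permit disjunction and on their predecessors.
\end{itemize}
If $M\notin\mn{T}\AS$, Lemma~\ref{lem:exchange}(b) with $Z=\emptyset$ provides such an $N$. Conversely, such an $N$ inherits stability from $M$ at the remaining supervised vertices. It is thus a candidate, and Lemma~\ref{lem:repair} gives an answer set that is strictly below $M$ at $T$.

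The three conditions can be tested in polynomial time, so membership in $\X_1$ is in $\coNP$. For $i\ge2$, equation \eqref{eq:layers} says that $M\in\X_i$ if and only if $M\in\X_{i-1}$ and every $N$ that is strictly below $M$ at some $T\in F$ of rank $i$ lies outside $\X_{i-1}$. By induction this is a $\Pii{i}$ condition.

\emph{Checking and brave reasoning.} Let $F$ consist of all effective foci. If $h\ge1$, all ranks are at most $h$, and $\X_h$ is the set of focused answer sets by Proposition~\ref{prop:order}(a). So checking is in $\Pii{h}$.

If $h=0$, no vertex permits disjunction, and every effective focus $T$ is inactive and unsupervised, hence simple. It belongs to no generator and has no predecessor in $L(T)$, so no generator reaches it. Let $B$ be the set of vertices with a path to an effective focus. It is closed under predecessors, its vertices are simple, and $B\cap U$ induces an acyclic graph.

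Let $(C_v)_{v\in B}$ be the least family of sets of literals that is closed under the rules of the components in $B$. It is computable in polynomial time. Every answer set $M$ satisfies $C_v\subseteq M_v$ on $B$. Equality holds on $B\cap U$, by induction along the acyclic graph: if $C$ and $M$ agree on the predecessors of $v$, then $C_v$ is a model of $P_v^M$.

Replacing $M$ by $C$ on $B$ therefore gives a candidate, because nothing changes on $U$ and the reducts outside $U$ can only lose rules. By Lemma~\ref{lem:repair}, if there is any answer set, there is one that equals $C$ on $B$. So the focused answer sets are the answer sets that agree with $C$ at every effective focus, and checking is in $\cP$.

In both cases, guessing an interpretation and checking it puts brave reasoning in $\Sig{h+1}$.

\emph{Cautious reasoning.} Let $F=F^\circ$. The effective foci outside $F^\circ$ take part in no link, so by Proposition~\ref{prop:order}(a) they may be applied last. Let $T$ be one of them, let $\X$ be a box, and let $M\in\X$. Choose $M'\in\mn{T}\X$ with $M'_T\subseteq M_T$. Lemma~\ref{lem:exchange}(b), with $Z=\emptyset$ and $I_\emptyset(T)=\emptyset$, gives an $N\in\mn{T}\X$ with $N\subseteq M$. Hence the same situated literals are true throughout $\X$ and throughout $\mn{T}\X$, and these foci can be dropped.

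The members of $F^\circ$ are active and have rank at most $h^\circ$. A counterexample to the query is therefore a member of $\X_{h^\circ}$ in which the queried literal is false. For $h^\circ\ge1$ its existence is a $\Sig{h^\circ+1}$ property. For $h^\circ=0$, Lemma~\ref{lem:repair} shows that it suffices to guess a candidate in which the literal is false. No supervised vertex permits disjunction in this case, so candidates can be recognised in polynomial time.
\end{proof}

\ThmSimple*
\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Here $U=\emptyset$ and $h=0$. By Proposition~\ref{prop:member}, checking is in $\cP$ and brave reasoning is in $\NP$. All three tasks are $\cP$-hard already with one nonempty component, by the least-model problem used in the proof of Corollary~\ref{cor:hard}.

Let $\prog^\star$ be the least family of sets of literals that is closed under all rules. Every answer set contains it. If it is inconsistent, there are no answer sets. Otherwise it is a candidate, and by Lemma~\ref{lem:repair} it is the least answer set. The focused answer sets are then the answer sets that agree with $\prog^\star$ at every focus. So cautious reasoning is in $\cP$.

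If every cycle contains a focus, the other vertices induce an acyclic graph. Induction along it shows that every focused answer set equals $\prog^\star$. So brave reasoning is in $\cP$.

Now let some cycle avoid the foci, and let $\varphi$ be a formula in conjunctive normal form. For every edge $u\to v$ of the cycle and every literal $l$ over the variables of $\varphi$, take the rule $\ask{v}{l}\leftarrow\ask{u}{l}$. At one vertex of the cycle add $q_c\leftarrow l$ for every clause $c$ and $l\in c$, and a rule that derives $q$ from all the $q_c$. The answer sets correspond to the consistent sets of literals over these variables. The foci have empty programs and remove nothing. So $q$ holds in some focused answer set if and only if $\varphi$ is satisfiable.
\end{proof}

\CorClass*
\begin{proof}[Proof of Corollary~\ref{cor:class}]
The algorithms of Proposition~\ref{prop:member} use only the graph, the types, the effective foci and their ranks, all of which are available in polynomial time. An architecture of positive height has a non-simple vertex, so Corollary~\ref{cor:hard} applies to a member of largest height. This proves the first claim.

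For the second, the recursion of Definition~\ref{def:focus} can be evaluated in polynomial space. Deciding \eqref{eq:qbf} with $w\ge2$ part of the input is $\PSPACE$-complete \citep{St76}. Given such a formula, construct an architecture of height at least $w$. Remove members from the end of a chain of largest weight until its weight is $w$. Then apply the reduction of Corollary~\ref{cor:hard}, which is polynomial in the architecture and the formula.
\end{proof}

\CorUniform*
\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
In both cases every vertex is a generator, so $L(T)=V\setminus\{T\}$. A focus is therefore active exactly when it has a predecessor.

In (a) all vertices are supervised, and every piece of $T$ contains a predecessor or a successor of $T$. In (b) every piece contains a predecessor of $T$. In both cases $I_Z(T)=V\setminus\{T\}$ for all $Z$, so any two active foci are linked, and every active focus has a nonempty zone.

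In (a), the weight of a chain exceeds its length exactly when some vertex is disjunctive. This is also the condition for $\delta=\delta^\circ=1$, which settles the case $n'=0$. In (b) no vertex is supervised, so weights equal lengths.
\end{proof}

\CorDom*
\begin{proof}[Proof of Corollary~\ref{cor:dom}]
The only generator is $r$. So for a focus $T$, the set $L(T)$ consists of the vertices that $T$ does not dominate. This set is a single piece, and it contains the predecessor of $T$ on a shortest path from $r$. Hence $T$ is active and $I_Z(T)=L(T)\neq\emptyset$ for every $Z$. Two foci are thus linked exactly when neither dominates the other. No vertex permits disjunction, so weights equal lengths.
\end{proof}

\end{document}
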